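# On the priors whose Bayes estimators dominate the maximum likelihood estimator of a high-dimensional bounded normal mean, and the numbers of spheres and atoms they require

Claude

*Autonomous unpublished manuscript*

**Summary**

For $X\sim N_p(\theta,I_p)$ with $\|\theta\|\le m$ and squared error loss, we ask which priors on the ball yield Bayes estimators that dominate the maximum likelihood estimator $\delta_{\rm mle}$ when $p$ is large. Suppose first that the prior is spherically symmetric, that $m/\sqrt p$ stays away from $0$, and that $m/p\to0$. We show that, borderline cases aside, dominance holds exactly when the posterior median of $\|\theta\|^2$ stays between two explicit curves. We then fix $d=m/\sqrt p$, allow **all** priors, symmetric or not, and determine how small the support of a dominating prior can be. The least number of spheres centred at the origin is eventually $k$ when $d_{k-1}<d<d_k$, where $d_0=0$ and the thresholds $d_1\approx1.656$, $d_2\approx2.536$, $d_3\approx3.199,\ldots$ come from an explicit recursion. The least number of atoms is eventually $1$ when $d<1/\sqrt3$, and it is
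$$\Big(1+2d^2-d\sqrt{1+d^2}\Big)^{p/2}e^{o(p)}$$
when $d\ge1/\sqrt3$.

*AMS subject classifications.* 62C10, 62C15, 62F15, 62F30, 62H12.

*Keywords and phrases*: Restricted parameters, dominance, maximum likelihood, Bayes estimators, discrete priors, high dimension, Stein's identity, soft covering.

## 1. Introduction

Let $X\sim N_p(\theta,I_p)$, where $\theta$ belongs to $\Theta(m)=\{\theta:\|\theta\|\le m\}$, and let $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. The maximum likelihood estimator $\delta_{\rm mle}$ is the projection of $X$ on $\Theta(m)$, and it is inadmissible. Call a prior $\pi$ on $\Theta(m)$ *dominating* if its Bayes estimator $\delta_\pi$ dominates $\delta_{\rm mle}$. General theory guarantees that dominating priors exist, but does not say which priors they are.

Write $d=m/\sqrt p$. The closest earlier results are the following.

(i) Marchand and Perron (2001) showed that the uniform prior on the boundary is dominating when $d\le1$, and that every spherically symmetric prior is dominating when $m$ is small. They also gave sufficient conditions for other symmetric priors.

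(ii) Fourdrinier and Marchand (2010) settled the case of a uniform prior on a single sphere. For large $p$, the boundary sphere works up to $d=\sqrt2$, and some sphere works up to $d\approx1.656$. They also showed that all symmetric priors work up to $d=1/\sqrt3$.

Two questions arise from (ii). Which priors are dominating at a general radius? And when one sphere fails, how complicated must a dominating prior be? We obtain three answers, all for $p\to\infty$.

(A) Theorem 1 is a dominance criterion for arbitrary sequences of spherically symmetric priors. It applies when $d$ stays away from $0$ and $m=o(p)$, and it is necessary and sufficient except when a certain margin approaches zero. The three constants in (ii) are special cases.

(B) Theorem 2 finds, for fixed $d$ outside a discrete set of thresholds, the exact number of spheres centred at the origin that are needed to carry a dominating prior. Non-uniform distributions on the spheres do not reduce it. For symmetric priors and $\sqrt p\ll m\ll p$, the number is asymptotic to $m^2/(4p)$.

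(C) Theorem 3 finds, for fixed $d$, the exact exponential order of the least number of atoms of a dominating prior. One atom suffices below $d=1/\sqrt3$, and exponentially many are needed above it. At $d=1$, for example, the number is about $1.259^p$.

Support sizes have also been studied for the least favourable prior; see Barletta and Dytso (2026) for bounds on its number of spheres. That work concerns one particular prior, whereas the lower bounds in (B) and (C) must hold for every dominating prior.

The main difficulty is that symmetry cannot be assumed in these lower bounds. An average of Bayes estimators over rotations need not be Bayes, and averaging a prior destroys its atoms. Moreover, a posterior mean with $N$ atoms typically takes a continuum of values, so bounds for $N$-point quantizers do not apply to it. We use Stein's (1981) identity to write the risk as a *linear* functional of the posterior. This gives both lower bounds, and it also drives the matching construction in (C).

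Section 2 treats symmetric priors, and Section 3 treats general priors.

## 2. Spherically symmetric priors

### 2.1. Preliminary results

Throughout, $p\ge8$, $S=\|X\|^2/p$ and $\kappa=p/(1+d^2)$. Put
$$\varphi(v)=v(1+v_+),\qquad W(y)=\tfrac12\big(\sqrt{1+4y}-1\big),$$
so that $W$ is the inverse of $\varphi$ on $[0,\infty)$. We will use
$$W(y)-v=\frac{y-\varphi(v)}{1+v+W(y)}\qquad(y,v\ge0),\tag{1}$$
$$0\le\varphi(v')-\varphi(v)\le3s(v'-v)\qquad(v\le v'\le s,\ s\ge1).\tag{2}$$

We write equivariant estimators in the form $w(S)X/S$. For $\delta_{\rm mle}$, the function $w$ is
$$H(s)=\min(s,d\sqrt s).$$
For $1\le s\le1+d^2$, define
$$B(s)=2(s-1)-H(s),\qquad L(s)=\frac{\varphi(B(s))}{s},\qquad \gamma(d)=L(1+d^2).$$
On this range,
$$s-2\le B(s)<s-1<H(s)\le s,$$
and the interval $[B(s),H(s)]$ has midpoint $s-1$. The function $H$ is $1$-Lipschitz and $B$ is $2$-Lipschitz. Since $B(s)/s=2-2/s-\min(1,d/\sqrt s)$ increases, $L$ is continuous and increasing.

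Let $g=d\sqrt{1+d^2}-d^2$, so that $B(1+d^2)=d^2-g$. As $d$ grows, $g$ increases from $0$ to $1/2$, with $g=1/3$ at $d=1/\sqrt3$. We have $\gamma(d)<0$ for $d<1/\sqrt3$. For $d\ge1/\sqrt3$,
$$\gamma(d)=\frac{(d^2-g)(1+d^2-g)}{1+d^2},\qquad d^2-\gamma(d)=\frac{g(2d^2+1-g)}{1+d^2}\in[\tfrac13,1).\tag{3}$$
On this range $\gamma$ increases continuously from $0$ to $\infty$, and it agrees with the function $\gamma$ of Fourdrinier and Marchand (2010).

Let $\rho=I_{p/2}/I_{p/2-1}$ be the usual ratio of modified Bessel functions. For $\eta$ uniform on the sphere $\|\eta\|^2=pa$, and for $\|x\|^2=ps$, set
$$f_a(s)=E\,e^{\eta'x-\|\eta\|^2/2},\qquad w_a(s)=\sqrt{as}\;\rho\big(p\sqrt{as}\big).$$
The first lemma restates known facts in this notation.

**Lemma 1.**

*(a) The Bayes estimator for this uniform prior is $w_a(S)X/S$, and $\partial_s\log f_a(s)=pw_a(s)/(2s)$. The posterior covariance matrix has norm at most $pa/(p-1)$.*

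*(b) The function $w_a(s)$ is nondecreasing in $a$ and in $s$. It satisfies $w_a(s)\le as$ and*
$$W(as)\le w_a(s)\le W(as)+1/p.$$

*(c) If $\|\theta\|^2=p\tau$, the risk of $w(S)X/S$ exceeds that of $w_\tau(S)X/S$ by $pE_\theta[\{w(S)-w_\tau(S)\}^2/S]$.*

**Proof.** The form of the estimator is due to Berry (1990) and Robert (1990). The derivative formula follows because the posterior mean is the gradient of $\log f_a$ in $x$.

The function $\rho$ is increasing, with $\rho'(z)\le\rho(z)/z\le1/p$ (Watson, 1983). This gives the first assertions of (b). It also bounds the posterior variance along $x$, which is $pa\,\rho'(p\sqrt{as})$. By symmetry, the other $p-1$ eigenvalues of the posterior covariance are equal, and their sum is at most $pa$.

The bounds of Amos (1974) give, with $\nu=p/2-1$,
$$\sqrt{z^2+(\nu+1)^2}-(\nu+1)\le z\rho(z)\le\sqrt{z^2+\nu^2}-\nu .$$
Taking $z=p\sqrt{as}$ completes (b). Part (c) is the conditional risk decomposition in Lemma 5 of Fourdrinier and Marchand (2010), applied on the sphere through $\theta$. □

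A spherically symmetric prior $\pi$ is determined by the law $G$ of $\|\theta\|^2/p$ on $[0,d^2]$. Given $S=s$, the posterior law of this quantity is $G_s(da)\propto f_a(s)G(da)$. Hence
$$\delta_\pi=w_\pi(S)X/S,\qquad w_\pi(s)=\int w_a(s)\,G_s(da).$$
Let $a_\pi(s)$ be the smallest median of $G_s$. It belongs to the support of $G$. By Lemma 1, the family $G_s$ has monotone likelihood ratio, so $a_\pi$ and $w_\pi$ are nondecreasing.

For a general prior, $G_s$ need not be concentrated. The next lemma shows that its median nevertheless controls the estimator at nearby values of $s$.

**Lemma 2.** *Let $1\le s\le\frac32+d^2$, $0<h\le\frac12$ and $v\ge\max(0,s-3)$. For every spherically symmetric $\pi$:*

*(a) if $s\,a_\pi(s)\ge\varphi(v)$, then $w_\pi(s+h)\ge v-41/(h\kappa)$;*

*(b) if $s\,a_\pi(s)\le\varphi(v)$, then $w_\pi(s-h)\le v+41/(h\kappa)$.*

**Proof.** Let $0\le a<a'\le d^2$ and $\frac12\le u\le2+d^2$. By Lemma 1,
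$$\partial_u\log\frac{f_{a'}(u)}{f_a(u)}\ \ge\ \frac{p(a'-a)}{2\sqrt{1+4d^2u}}-\frac1{2u}\ \ge\ \frac{\kappa(a'-a)}4-1.\tag{4}$$
The density of $G_{s+h}$ with respect to $G_s$ is proportional to $f_a(s+h)/f_a(s)$, which is nondecreasing in $a$. Also $G_s([a_\pi(s),d^2])\ge1/2$. Therefore, for $y>0$,
$$G_{s+h}\{a\le a_\pi(s)-y\}\le2e^{h-h\kappa y/4}.$$
Integration in $y$ gives $\int(a_\pi(s)-a)_+\,G_{s+h}(da)\le8e^h/(h\kappa)$.

We have $s/(1+v)\le3$. Under the hypothesis of (a), (1) therefore yields
$$w_a(s+h)\ge W(as)\ge v-3(a_\pi(s)-a)_+ .$$
Integrating with respect to $G_{s+h}$ proves (a).

In the same way, $\int(a-a_\pi(s))_+\,G_{s-h}(da)\le8e^h/(h\kappa)$. Under the hypothesis of (b), we have $w_a(s-h)\le v+3(a-a_\pi(s))_++1/p$, and (b) follows. □

When $G$ does not depend on $p$, the posterior can be located explicitly. Let
$$\ell(a,s)=W(as)-\tfrac12\log\{1+W(as)\}-\tfrac a2,$$
and let $\mathcal A(s)$ be the set of maximizers of $\ell(\cdot,s)$ on the support of $G$. Since
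$$\partial_a\ell(a,s)=\frac{s}{2\{1+W(as)\}}-\frac12,$$
the function $\ell(\cdot,s)$ is strictly concave. For $s\ge1$, its maximum on $[0,\infty)$ is at $a=s-1$.

**Lemma 3.** *Fix $d$ and $G$, and let $s_p\to s\ge1$. Then*
$$p^{-1}\log\int f_a(s_p)\,G(da)\to\max_{a\in{\rm supp}\,G}\ell(a,s).$$
*Moreover, $G_{s_p}$ gives mass tending to $1$ to every neighbourhood of $\mathcal A(s)$, and all limit points of its median lie in $\mathcal A(s)$.*

**Proof.** We have $\partial_s\ell=W(as)/(2s)$ and $\ell(a,0)=p^{-1}\log f_a(0)$. Lemma 1 gives
$$0\le p^{-1}\log f_a(s)-\ell(a,s)\le\int_0^s\frac{\min(au,1/p)}{2u}\,du,$$
which tends to $0$ uniformly on bounded sets. Laplace's method gives the first two assertions. The last holds because, by strict concavity, any support point in the convex hull of $\mathcal A(s)$ belongs to $\mathcal A(s)$. □

### 2.2. Risk comparisons and a dominance criterion

The criterion is that
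$$L(s)<a_\pi(s)<s+1\qquad\text{for }1\le s\le1+d^2 .$$
We measure the margin by which it holds or fails by
$$M(\pi)=\inf_{1\le s\le1+d^2}\ \min\{a_\pi(s)-L(s),\ s+1-a_\pi(s)\}.$$

**Theorem 1.** *Let $p\to\infty$, with $\liminf m/\sqrt p>0$ and $m/p\to0$. Let $\pi_p$ be any spherically symmetric priors on $\Theta(m)$.*

*(a) If $\liminf M(\pi_p)>0$, then for all large $p$ we have $R(\theta,\delta_{\pi_p})<R(\theta,\delta_{\rm mle})$ at every $\theta\in\Theta(m)$.*

*(b) If $\limsup M(\pi_p)<0$, then for all large $p$ we have $R(\theta,\delta_{\pi_p})>R(\theta,\delta_{\rm mle})$ at some $\theta\in\Theta(m)$.*

*Both statements also hold along subsequences.*

**Proof.** Write $\pi=\pi_p$. The assumptions give $\kappa\to\infty$. Choose $\varepsilon\in(0,1]$ so that, for large $p$, $d\ge\varepsilon$ and $|M(\pi)|>\varepsilon$. Put $h=\varepsilon/24$.

For $\theta\in\Theta(m)$, set $\tau=\|\theta\|^2/p$, $s=1+\tau$ and
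$$\Delta(w)=E_\theta\Big[\frac sS\{w(S)-w_\tau(S)\}^2\Big].$$
By Lemma 1(c), the risk difference is $(p/s)\{\Delta(w_\pi)-\Delta(H)\}$. All $o(1)$ terms below are uniform in $\theta$.

We need three estimates:
$$E_\theta(S-s)^4=O(\kappa^{-2}),\qquad E_\theta(s/S)^2\le12,\qquad |w_\tau(S)-\tau|\le|S-s|+1/p.\tag{5}$$
The first holds because $pS$ has mean $ps$ and second and fourth cumulants $O(ps)$. For the second, represent $pS$ as $\chi^2_{p+2J}$, with $J$ Poisson of mean $p\tau/2$. Then
$$E_\theta(pS)^{-2}=E\,\frac1{(p+2J-2)(p+2J-4)}\le\min\{3p^{-2},(p\tau)^{-2}\}.$$
The third follows from (1) and Lemma 1(b).

Suppose that $|w(u)-s|\le2+|u-s|$ for all $u>0$. Then (5) and the Cauchy–Schwarz inequality give
$$\Delta(w)=E_\theta\big[\{w(S)-\tau\}^2\,;\,|S-s|\le h\big]+o(1).\tag{6}$$
In particular, $\Delta(H)=\{H(s)-\tau\}^2+o(1)$.

**(a)** We claim that, for large $p$ and all $s\in[1,1+d^2]$,
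$$B(s)+\varepsilon/7\le w_\pi(s-h)\le w_\pi(s+h)\le H(s)-\varepsilon/7.\tag{7}$$

For the upper bound, let $u=s+2h$ and $v=H(u)-\varepsilon/3$. If $u\le d^2$, then (2) gives
$$\varphi(v)\ge u(u+1-\varepsilon)\ge u\,a_\pi(u).$$
If $u>d^2$, put $y=d\sqrt u\ge\varepsilon$. Then $\varphi(v)-y^2\ge(y-\varepsilon)/3\ge0$, so again $\varphi(v)\ge u\,a_\pi(u)$. Lemma 2(b), applied at $u$, gives $w_\pi(s+h)\le H(s)+2h-\varepsilon/3+o(1)$.

For the lower bound, first suppose that $s<1+2h$. Then $B(s)\le-\varepsilon+4h$, and $w_\pi\ge0$ suffices. Otherwise let $u=s-2h$ and $v=(B(u)+\varepsilon/3)_+$. Either $v=0$, or (2) gives
$$\varphi(v)\le u\{L(u)+\varepsilon\}\le u\,a_\pi(u).$$
In both cases Lemma 2(a) gives $w_\pi(s-h)\ge B(s)-4h+\varepsilon/3-o(1)$. This proves (7).

It follows that $u-2\le w_\pi(u)\le u$ on $[1,1+d^2]$. For $u<1$ we have $0\le w_\pi(u)\le1$, and for $u>1+d^2$ we have $d^2-1\le w_\pi(u)\le d\sqrt u\le u$. Thus (6) applies to $w_\pi$. Since $\tau$ is the midpoint of $[B(s),H(s)]$, (7) yields
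$$\Delta(w_\pi)\le\{H(s)-\tau-\varepsilon/7\}^2+o(1)\le\Delta(H)-(\varepsilon/7)^2+o(1).$$

**(b)** There is a point $u\in[1,1+d^2]$ at which one of the two bounds fails by more than $\varepsilon$.

Suppose that $a_\pi(u)>u+1+\varepsilon$, which forces $u<d^2-1$. With $v=u+\varepsilon/4$, we have $\varphi(v)\le u(u+1+\varepsilon)$. Lemma 2(a) gives $w_\pi(u+h)\ge v-o(1)$. Choose $\theta$ with $s=u+2h$. For large $p$, we then have $w_\pi(S)\ge H(s)+\varepsilon/7$ whenever $|S-s|\le h$.

Suppose instead that $a_\pi(u)<L(u)-\varepsilon$. With $v=B(u)-\varepsilon/3$, (2) gives $\varphi(v)>u\,a_\pi(u)\ge0$. Thus $v>0$, which implies $u>1+\varepsilon/6$. Lemma 2(b) gives $w_\pi(u-h)\le v+o(1)$. Choose $\theta$ with $s=u-2h$. For large $p$, we then have $w_\pi(S)\le B(s)-\varepsilon/7$ whenever $|S-s|\le h$.

In either case $|w_\pi(S)-\tau|\ge H(s)-\tau+\varepsilon/7$ with probability tending to one. By (5), $s/S\to1$ and $w_\tau(S)-\tau\to0$ in probability. Hence $\Delta(w_\pi)\ge\Delta(H)+(\varepsilon/7)^2-o(1)$. □

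### 2.3. Illustrations and implications

In these examples $d$ is fixed and $p$ is large.

**Example 1.** *(One sphere)* If $G$ is a point mass at $a$, then $M(\pi)=\min\{a-\gamma(d),2-a\}$. The condition $\gamma(d)<a<2$ is that of Fourdrinier and Marchand (2010). The choice $a=d^2$ gives their constant $\sqrt2$, and the requirement $\gamma(d)<2$ gives their constant $1.656$.

**Example 2.** *(Small parameter spaces)* If $d<1/\sqrt3$, then $M(\pi)\ge\min\{-\gamma(d),2-d^2\}>0$ for every symmetric $\pi$. This recovers their universal dominance result. In particular, the point mass at $0$ is dominating.

**Example 3.** *(A fixed mixing law)* Suppose that $G$ does not depend on $p$. By Lemma 3 and compactness, the prior is eventually dominating if $\mathcal A(s)\subset(L(s),s+1)$ for all $s\in[1,1+d^2]$. It is eventually not dominating if $\mathcal A(s)$ is disjoint from $[L(s),s+1]$ for some such $s$.

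These conditions involve only the support of $G$. If the support is $[0,d^2]$, then $\mathcal A(s)=\{s-1\}$ and the first condition holds. Hence, for every $d$, every fixed mixing law with full support is eventually dominating.

## 3. General priors and the size of their support

### 3.1. A linear representation of the risk

We now drop the assumption of symmetry. In this subsection $d$ is fixed. For $\tau\in[0,d^2]$ and $s=1+\tau$, let $\bar E$ denote expectation when $\theta$ is uniform on the sphere $\|\theta\|^2=p\tau$. Under $\bar E$, the vector $X$ is spherically symmetric, $\bar ES=s$, and $S\to s$ in $L^2$.

Given any prior $\pi$ on $\Theta(m)$, let $\eta$ be drawn from its posterior distribution given $X$, independently of $\theta$ given $X$.

**Lemma 4.**

*(a) $R(\theta,\delta_\pi)=\|\theta\|^2+E_\theta\big[\|\eta\|^2-\eta'\theta-\eta'X\big]$.*

*(b) Uniformly in $\pi$, $\bar E\,\eta'\theta=(\tau/s)\,\bar E\,\eta'X+o(p)$.*

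*(c) Uniformly in $\theta\in\Theta(m)$, with $\tau=\|\theta\|^2/p$,*
$$p^{-1}R(\theta,\delta_{\rm mle})=\frac{\tau+\{H(s)-\tau\}^2}{s}+o(1).$$

**Proof.** We have
$$E_\theta\|\eta-\theta\|^2=R(\theta,\delta_\pi)+E_\theta\,{\rm tr\,Cov}(\eta\mid X).$$
The trace equals ${\rm div}\,\delta_\pi(X)$, whose expectation is $E_\theta\,\eta'(X-\theta)$ by Stein's identity. This gives (a).

By Lemma 1, $\bar E[\theta\mid X]=w_\tau(S)X/S$. The factor $w_\tau(S)/S$ is at most $\tau$ and tends to $\tau/s$ in probability. Since $\|\eta\|\le d\sqrt p$, (b) follows.

Finally, the loss of $\delta_{\rm mle}$ divided by $p$ is bounded and equals $H(S)^2/S-2H(S)\theta'X/(pS)+\tau$. Both $S-s$ and $\theta'X/p-\tau$ tend to $0$ in probability, uniformly in $\theta$. This gives (c). □

We will combine (a) with the algebraic identity
$$\tau+a-\Big(1+\frac\tau s\Big)v=\frac{\tau+(v-\tau)^2}{s}\qquad\text{when }v=W(as).\tag{8}$$

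The next lemma says that, among priors on one sphere, the uniform prior asymptotically maximizes the radial component of the Bayes estimator. Passing from concentration of a convex function to a bound on its derivative is a standard device in statistical mechanics.

**Lemma 5.** *Let $\nu_p$ be any prior on the sphere $\|\eta\|^2=pa_p$, where $a_p\in[0,d^2]$ and $a_p\to a$. Then*
$$\bar E\big(p^{-1}X'\delta_{\nu_p}(X)-W(as)\big)_+\to0.$$

**Proof.** The function $F(x)=\log\int e^{\eta'x}\nu_p(d\eta)$ is convex and $m$-Lipschitz. Its gradient $\delta$ is the Bayes estimator, and ${\rm div}\,\delta=pa_p-\|\delta\|^2$.

Let $Y\sim N_p(0,uI_p)$ and $v=p^{-1}E\,Y'\delta(Y)$. Stein's identity and the Cauchy–Schwarz inequality give
$$v=u\{a_p-p^{-1}E\|\delta(Y)\|^2\}\le ua_p-v^2 .$$
Thus $v\le W(a_pu)$, for every $u>0$.

Now let $Y\sim N_p(0,sI_p)$ and fix $h>0$. By convexity and the bound just proved,
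$$E\{F((1+h)Y)-F(Y)\}\le hp\,W\big((1+h)^2a_ps\big).$$
Both terms in braces have variance $O(p)$, by the Gaussian Poincaré inequality. Couple $X$ and $Y$ so that they have the same direction. Then $E\|X-Y\|=o(\sqrt p)$, so replacing $Y$ by $X$ changes each term by $o(p)$ in $L^1$. Convexity also gives $hX'\delta(X)\le F((1+h)X)-F(X)$. Let $p\to\infty$ and then $h\to0$. □

### 3.2. The number of spheres

Let $K(m,p)$ be the least number of spheres centred at the origin whose union carries a dominating prior. Radius $0$ is allowed. Let $K_{\rm sym}(m,p)$ be the same quantity for spherically symmetric priors. Define
$$T(u)=\frac{u+5+\sqrt{u^2+6u+1}}2,\qquad u_1=2,\quad u_{k+1}=T(u_k),$$
and put $d_k=\gamma^{-1}(u_k)$ and $d_0=0$. The first values are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $u_k$ | 2 | 5.562 | 9.321 | 13.157 | 17.032 |
| $d_k$ | 1.656 | 2.536 | 3.199 | 3.754 | 4.240 |

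**Theorem 2.**

*(a) If $d$ is fixed and $d_{k-1}<d<d_k$, then $K(d\sqrt p,p)=K_{\rm sym}(d\sqrt p,p)=k$ for all large $p$.*

*(b) If $m/\sqrt p\to\infty$ and $m/p\to0$, then $K_{\rm sym}(m,p)\sim m^2/(4p)$.*

**Proof.** Let $L_0(s)=\varphi(s-2)/s$. This function is increasing, and $L\ge L_0$ with equality for $s\le d^2$. For $s\ge2$ we have $L_0(s)=s-3+2/s$, so $L_0'\ge1/2$ there. For $u\ge0$, we have $L_0^{-1}(u)=T(u)-1$, and $T(u)-u$ increases from $3$ to $4$.

*Upper bounds.* If $d\le1/\sqrt3$, Example 1 with $a=d^2$ applies. Suppose then that $d>1/\sqrt3$, write $\gamma=\gamma(d)$, and fix $0<\varepsilon\le1/6$. Define
$$u_1^\varepsilon=2-\varepsilon,\qquad u_{j+1}^\varepsilon=T(u_j^\varepsilon)-2\varepsilon,$$
and let $n$ be the first index with $u_n^\varepsilon\ge\gamma+\varepsilon$. Set
$$a_j=u_j^\varepsilon\ \ (j<n),\qquad a_n=\min(u_n^\varepsilon,\gamma+2\varepsilon),\qquad \sigma_j=a_{j+1}-1+\varepsilon\ \ (j<n).$$
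By (3), all $a_j$ lie in $[0,d^2]$. Consecutive $a_j$ differ by at least $\varepsilon$, and $1+\varepsilon\le\sigma_j\le d^2-1+\varepsilon$.

Let $G$ put mass $q_j$ at $a_j$, with weights determined by
$$q_jf_{a_j}(\sigma_j)=q_{j+1}f_{a_{j+1}}(\sigma_j),\qquad j<n.$$
Put $h=\varepsilon/3$. By (4) and monotonicity, for large $p$ the posterior odds of $a_{j+1}$ to $a_j$ are at least $4$ when $s\ge\sigma_j+h$, and at most $1/4$ when $s\le\sigma_j-h$. This holds for all $j$ simultaneously.

Summing two geometric series shows that $G_s(\{a_j\})\ge3/5$ when $\sigma_{j-1}+h\le s\le\sigma_j-h$. Here conditions involving $\sigma_0$ or $\sigma_n$ are omitted. Since $a_\pi$ is nondecreasing, $a_\pi(s)=a_j$ therefore implies $\sigma_{j-1}-h\le s\le\sigma_j+h$.

For such $s\in[1,1+d^2]$, we have $a_j\le s+1-2\varepsilon/3$. If $j=n$, then $L(s)\le\gamma\le a_n-\varepsilon$. If $j<n$, then $s\le d^2$ and $s\le L_0^{-1}(a_j)-2\varepsilon/3$, so $L(s)=L_0(s)\le a_j-\varepsilon/3$. Hence $M(\pi)\ge\varepsilon/3$, and Theorem 1 shows that $\pi$ is eventually dominating.

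If $d<d_k$ is fixed, then $n\le k$ for small $\varepsilon$. If $d\to\infty$, then $n\sim d^2/(4-2\varepsilon)$. This proves both upper bounds.

*Lower bound in (a).* Suppose that, for infinitely many $p$, a dominating prior is carried by $n$ spheres, with $n$ fixed. We show that $\gamma(d)\le u_n$, that is, $d\le d_n$.

Pass to a subsequence on which the squared radii, divided by $p$, converge to $a_1,\ldots,a_n$. Let $P_j(X)$ be the posterior probability of sphere $j$, and let $\delta_j$ be the Bayes estimator for the prior conditioned on that sphere. Fix $\tau\in[0,d^2]$. Lemmas 4 and 5, followed by (8), give
$$\begin{aligned}
p^{-1}\bar E R(\theta,\delta_\pi)
&=\tau+\bar E\sum_jP_j(X)\Big\{a_j-\Big(1+\frac\tau s\Big)\frac{X'\delta_j(X)}p\Big\}+o(1)\\
&\ge\frac{\tau+\min_j\{W(a_js)-\tau\}^2}{s}-o(1).
\end{aligned}$$
Comparison with Lemma 4(c) shows that $B(s)\le W(a_js)\le H(s)$ for some $j$. Therefore
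$$[L(s),s+1]\ \text{contains some }a_j,\quad\text{for every }s\in[1,1+d^2].\tag{9}$$

Assume that $\gamma(d)>u_n$. Put $s_0=1$ and $s_i=L_0^{-1}(s_{i-1}+1)+\varepsilon$ for $1\le i<n$. As $\varepsilon\to0$, $s_i+1\to u_{i+1}$. For small $\varepsilon$ we thus have $s_{n-1}+1<\gamma(d)<d^2$. With $s_n=1+d^2$, the $n+1$ intervals $[L(s_i),s_i+1]$ are then disjoint. This contradicts (9).

*Lower bound in (b).* Let $\pi_p$ be symmetric and dominating, and fix $\varepsilon>0$. Theorem 1(b), applied to subsequences, gives $M(\pi_p)\ge-\varepsilon$ for large $p$. The support of $G$ therefore meets $[s-3-\varepsilon,s+1+\varepsilon]$ for every $s\in[2,1+d^2]$. It has at least $(d^2-1)/(4+3\varepsilon)$ points. □

### 3.3. The number of atoms

Let $N(m,p)$ be the least number of points that carry a dominating prior, with $N(m,p)=\infty$ if no finite set does.

**Theorem 3.** *Fix $d>0$. If $d<1/\sqrt3$, then $N(d\sqrt p,p)=1$ for all large $p$. If $d\ge1/\sqrt3$, then*
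$$\lim_{p\to\infty}\frac{\log N(d\sqrt p,p)}p=\frac12\log\Big(1+2d^2-d\sqrt{1+d^2}\Big).$$

**Proof.** The first statement follows from Example 2. Put $\beta=B(1+d^2)=d^2-g$, so that the asserted limit is $\frac12\log(1+\beta)$.

**Lower bound.** We may assume that $\beta>0$. Suppose that, along a subsequence, dominating priors have $N_p$ atoms, with $p^{-1}\log N_p\to r<\infty$. Use $\bar E$ with $\tau=d^2$ and $s=1+d^2$. On a further subsequence, the limits
$$v=\lim p^{-1}\bar E\,\eta'X,\qquad A=\lim p^{-1}\bar E\|\eta\|^2,\qquad Q=\lim p^{-1}\bar E\|\delta_\pi(X)\|^2$$
exist. The Cauchy–Schwarz inequality gives $v^2\le sQ$.

By direct expansion and Lemma 4(b), the averaged risk divided by $p$ tends to $d^2+Q-2vd^2/s$. By Lemma 4(a), it also tends to $d^2+A-v(1+d^2/s)$. Hence $sA=sQ+v$. Dominance and Lemma 4(c) give
$$sQ-2vd^2+d^4\le g^2 .$$
Combining these relations, we obtain
$$v\ge\beta,\qquad sA\le(2d^2+1)v-(d^4-g^2).\tag{10}$$

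We next use the number of atoms. The direction $U=X/\|X\|$ is uniform and independent of $\|X\|$. For a unit vector $e$ and $0\le y<1$,
$$P(e'U>y)\le(1-y^2)^{(p-1)/2},$$
since a ${\rm Beta}(\frac12,\frac{p-1}2)$ variable is stochastically smaller than a ${\rm Beta}(1,\frac{p-1}2)$ variable. By a union bound, the largest cosine between $U$ and a nonzero atom is at most $\sqrt{1-e^{-2r}}+o_P(1)$. The posterior draw $\eta$ is one of the atoms, so another use of the Cauchy–Schwarz inequality gives
$$v^2\le(1-e^{-2r})\,sA.\tag{11}$$

The concave function $y\mapsto(2d^2+1)y-(d^4-g^2)y^2$ has derivative $1-2g>0$ at $y=1/\beta$. It therefore increases on $[0,1/\beta]$, and its value at $1/\beta$ is $(1+\beta)/\beta$. Taking $y=1/v$, we get $sA/v^2\le(1+\beta)/\beta$ from (10). With (11), this gives $e^{2r}\ge1+\beta$.

**Upper bound.** We draw the atoms at random from a symmetric prior. Sampling with truncation of the likelihood ratio is the soft covering method of Wyner (1975) and Han and Verdú (1993); see Cuff (2016) for its doubly exponential form. Here the risk must also be controlled at exceptional values of $\theta$, such as the atoms themselves, where the two posteriors can be very different. Step 3 handles these values.

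*Step 1: the sampling law.* Fix $r>\frac12\log(1+\beta)$. Since $W(\gamma(d)(1+d^2))=\beta$, we can choose $b\in(\gamma(d),d^2)$ and $\zeta>0$ with
$$r\ge\tfrac12\log\{1+W(b(1+d^2))\}+3\zeta .$$
Let $\pi$ be the symmetric prior for which $G$ is uniform on $[0,b]$. For $s=1+\tau\in[1,1+d^2]$, put
$$a_s=\min(\tau,b),\quad v_s=W(a_ss),\quad e_s=v_s-\frac{a_s}2,\quad c_s=a_s-\Big(1+\frac\tau s\Big)v_s .$$
In Lemma 3 we have $\mathcal A(s)=\{a_s\}$. Also $L(s)<a_s\le\tau$, which gives $B(s)<v_s\le\tau$. By (8) and compactness, there is $\omega>0$ such that, for all these $s$,
$$\tau+c_s\le\frac{\tau+\{H(s)-\tau\}^2}s-\omega.\tag{12}$$

Write $\Lambda(\eta,x)=e^{\eta'x-\|\eta\|^2/2}$ and $f(x)=\int\Lambda(\eta,x)\,\pi(d\eta)$, and define
$$C(\eta,\theta,x)=\frac{\|\eta\|^2-\eta'\theta-\eta'x}p=\frac{-2\log\Lambda(\eta,x)+\eta'(x-\theta)}p.\tag{13}$$
For $\|\theta\|^2=p\tau$, let $D_\theta$ be the set of $x$ with
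$$\big|\|x\|^2/p-s\big|\le p^{-1/4},\qquad |\theta'x/p-\tau|\le p^{-1/4}.$$
Then $P_\theta(D_\theta)\to1$ uniformly in $\theta$.

The following facts hold uniformly in $\theta\in\Theta(m)$ and $x\in D_\theta$, as one sees by passing to subsequences on which $\tau$ converges. By Lemma 3, $p^{-1}\log f(x)=e_s-\frac12\log(1+v_s)+o(1)$. Hence, with $N=\lceil e^{pr}\rceil$ and $p$ large,
$$Nf(x)\ge e^{p(e_s+2\zeta)}.\tag{14}$$
Lemma 3 also shows that $\|\eta\|^2/p-a_s\to0$ in probability under the posterior of $\pi$. Given $\|\eta\|$, Lemma 1 gives the posterior means of $\eta'x$ and $\eta'\theta$ and shows that their variances are $O(p)$. Thus $\eta'x/p-v_s$ and $\eta'\theta/p-v_s\tau/s$ tend to $0$, and
$$p^{-1}\log\Lambda(\eta,x)-e_s\to0,\qquad C(\eta,\theta,x)-c_s\to0\tag{15}$$
in posterior probability.

Let $\hat\pi$ be the empirical law of independent draws $\eta_1,\ldots,\eta_N$ from $\pi$. Write $\mathbb P$ for probability over these draws. We use two Chernoff bounds: if $V$ is a sum of independent variables with values in $[0,t]$ and $\mu=EV$, then
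$$\mathbb P(V<2\mu/3)\le e^{-\mu/(18t)},\qquad \mathbb P(V>y)\le2^{-y/t}\ \ (y\ge6\mu).$$
Fix $\varepsilon\in(0,1)$ and, for now, $\theta$.

*Step 2: the normalizing constant.* For $x\in D_\theta$, the variables
$$\frac{\Lambda(\eta_i,x)}{Nf(x)}\,1\big\{\Lambda(\eta_i,x)\le e^{p(e_s+\zeta)}\big\}$$
are at most $e^{-p\zeta}$ by (14). By (15), their sum has mean at least $3/4$ for large $p$. Let
$$\mathcal B=\Big\{x:\sum_i\Lambda(\eta_i,x)<Nf(x)/2\Big\}.$$
The first Chernoff bound gives $\mathbb P(x\in\mathcal B)\le\exp(-e^{p\zeta}/24)$ for $x\in D_\theta$. By Fubini's theorem and Markov's inequality,
$$\mathbb P\{P_\theta(D_\theta\cap\mathcal B)>\varepsilon\}\le\varepsilon^{-1}\exp(-e^{p\zeta}/24).\tag{16}$$

*Step 3: atoms at which $C$ is large.* Define
$$\psi_\theta(\eta)=E_\theta\Big[\min\Big\{1,\frac{2\Lambda(\eta,X)}{Nf(X)}\Big\}\ ;\ X\in D_\theta,\ C(\eta,\theta,X)>c_s+\varepsilon\Big].$$
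By (15), $N\int\psi_\theta\,d\pi\to0$ uniformly in $\theta$.

We claim that $\psi_\theta(\eta)$ is exponentially small for *every* $\eta\in\Theta(m)$, whatever its position relative to $\theta$. The event $\eta'(X-\theta)>\varepsilon p$ has probability at most $e^{-\varepsilon^2p/(2d^2)}$. Outside this event, (13) shows that $C>c_s+\varepsilon$ implies
$$p^{-1}\log\Lambda(\eta,X)<-\frac{c_s}2=e_s-\frac{v_s}{2s}\le e_s .$$
With (14), this gives $\psi_\theta(\eta)\le e^{-\varepsilon^2p/(2d^2)}+2e^{-2p\zeta}$, as claimed. The second Chernoff bound now yields, for some $c>0$ independent of $\theta$ and all large $p$,
$$\mathbb P\Big\{\sum_i\psi_\theta(\eta_i)>\varepsilon\Big\}\le\exp(-e^{cp}).\tag{17}$$

*Step 4: dominance.* Take a $1/p$-net of $\Theta(m)$ with $e^{O(p\log p)}$ points. With $\mathbb P$-probability tending to one, neither of the events in (16) and (17) occurs at any point of the net. Fix such a sample.

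For $x\notin\mathcal B$, the posterior weight of $\eta_i$ under $\hat\pi$ is at most $\min\{1,2\Lambda(\eta_i,x)/(Nf(x))\}$. If $\hat\eta$ is drawn from this posterior, then at each net point, for large $p$,
$$P_\theta\{C(\hat\eta,\theta,X)>c_s+\varepsilon\}\le P_\theta(D_\theta^c)+2\varepsilon\le3\varepsilon .$$
Since $|C|\le2d^2+d\sqrt S$, Lemma 4(a) and the Cauchy–Schwarz inequality give
$$p^{-1}R(\theta,\delta_{\hat\pi})\le\tau+c_s+C_d\sqrt\varepsilon,$$
where $C_d$ depends only on $d$. Choose $\varepsilon$ with $C_d\sqrt\varepsilon\le\omega/4$. By (12) and Lemma 4(c),
$$R(\theta,\delta_{\hat\pi})\le R(\theta,\delta_{\rm mle})-\omega p/2$$
on the net, for large $p$.

The total variation distance between $N_p(\theta,I_p)$ and $N_p(\theta^*,I_p)$ is at most $\|\theta-\theta^*\|/2$. The risk of any $\Theta(m)$-valued estimator is therefore $(4m+2m^2)$-Lipschitz on $\Theta(m)$. Moving to the nearest net point changes each risk by $O(1)$, so $\hat\pi$ is dominating. Letting $r$ decrease to $\frac12\log(1+\beta)$ completes the proof. □

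**Remark 1.** The lower bound allows arbitrary weights, while the construction uses equal weights. Unequal weights therefore save at most a factor $e^{o(p)}$ in the number of atoms. For fixed $d>1/\sqrt3$, any numerical search for a dominating prior over a finite grid must use exponentially many grid points.

**Remark 2.** The results are asymptotic, and we have not determined how large $p$ must be. Theorem 1 does not decide sequences with $M(\pi_p)\to0$, and Theorem 2 does not decide between $k$ and $k+1$ spheres at $d=d_k$. Radii of order $p$ or larger are not covered.
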